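# A static linear program within a constant of the piecewise-linear bound for network revenue management with request probabilities bounded below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Talluri proved that two upper bounds for network revenue management are equal: the separable piecewise-linear approximation, and the Lagrangian relaxation with product- and time-specific multipliers. We ask what their common value is, and how far it lies from the optimal revenue. For independent demands with request probabilities bounded away from zero, we show that it is within an additive constant of a static linear program with one variable per product. The constant is uniform over the horizon, the capacities and the variation of demand over time. In particular, letting the multipliers depend on time is worth at most a constant.

For stationary demand and capacities proportional to the horizon $\tau$, we deduce the leading term of the error. The optimal revenue falls below the deterministic bound by about $\sqrt\tau$ times the Gaussian width of the polytope of optimal bid prices. The piecewise-linear bound recovers exactly the width of the best axis-parallel box inside that polytope. Consequently, every stationary network either splits into single-resource problems, or has capacities at which the bound errs by order $\sqrt\tau$ and improves on the deterministic bound by only a constant.

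**Key words.** network revenue management, approximate dynamic programming, Lagrangian relaxation, polymatroids, bid prices.

In network revenue management (RM), a firm accepts or rejects requests for products that each draw on several perishable resources. The optimal expected revenue is too hard to compute, so policies are judged against upper bounds. The simplest bound is the deterministic linear program, which replaces demand by its mean. The best bound obtainable from the linear programming approach with a separable value function is the piecewise-linear bound. Kunnumkal and Talluri [9] showed that it equals the Lagrangian bound of Topaloglu [13], which splits every fare among the resources, with a new split in each period.

This equivalence makes the bound computable, but it does not say which effects of random demand the bound accounts for. The same paper stresses that the number of multipliers matters, and one may ask what is gained from having a separate set for every period.

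We answer both questions when all request probabilities are at least some $\delta>0$. Add to the deterministic linear program the following constraints: for each resource and each set of products using it, expected sales cannot exceed the expected minimum of capacity and total demand. Our main result, Proposition 1, is that this static program exceeds the piecewise-linear bound by at most $C(\delta)m\bar f$. Here $m$ is the number of resources and $\bar f$ is the largest fare. No scaling, stationarity or nondegeneracy is assumed.

For stationary demand we obtain three further results: (i) a description of the bound through boxes of optimal bid prices, (ii) its square-root term, with a bounded remainder, and (iii) a characterization of the networks on which its error is bounded at all capacities.

We review earlier work in §1 and define the bounds in §2. The main result is proved in §3. Stationary demand is treated in §4, and §5 has examples. Three proofs are deferred to the appendix.

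## 1 Relevant literature

Adelman [1] introduced the linear programming approach to network RM with affine value functions, and Farias and Van Roy [6] used separable concave ones. The closest work to ours is [9], whose equivalence theorem we use. Vossen and Zhang [16] give a compact formulation of the same bound in which the resources agree on sales probabilities. Our Lemma 2 is a weak-duality statement in that spirit.

Earlier studies of the strength of the bound compare it with other relaxations. Talluri [11] relates tightened versions of several bounds. Kunnumkal and Talluri [10] show that the piecewise-linear and deterministic bounds differ by at most a factor of two. Brown and Zhang [3] bound the gap between the linear programming and Lagrangian relaxations of weakly coupled dynamic programs. We know of no earlier determination of the piecewise-linear bound up to a constant, or of its square-root term.

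Another line of work compares policies with the hindsight bound [12]. Constant regret was proved by Arlotto and Gurvich [2] for one resource, and by Bumpensanti and Wang [4] and Vera and Banerjee [15] for networks. The last two papers also show that degeneracy can put the deterministic bound order $\sqrt\tau$ above the optimum. From this literature we borrow the idea of correcting inventory only when its deviation is comparable to the remaining time. These theorems do not apply to the single-resource problems of the Lagrangian relaxation, whose rewards vary arbitrarily over time.

The constraints of our static program have been used elsewhere. They describe achievable fill rates in capacity pooling (Zhong, Zheng, Chou and Teo [17]), and their unit-capacity form appears in online matching (Torrico, Ahmed and Toriello [14], Huang and Shu [8]). What is new here is that they determine the piecewise-linear bound.

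## 2 Network revenue management

### 2.1 Notation

We use the model of [9], with $m$ resources indexed by $i$, $n$ products indexed by $j$, and periods $t=1,\dots,\tau$. Product $j$ has fare $f_j\in[0,\bar f]$ and uses one unit of each resource in a nonempty set. We write $i\in j$ or $j\ni i$ if $j$ uses $i$, and let $\mathcal J_i=\{j\mid j\ni i\}$. The initial capacities $r_i$ are nonnegative integers.

Each period brings one request, independently of the other periods. It is for product $j$ with probability $p_{jt}$. Empty periods, if there are any, are represented by a product with zero fare. Our standing assumption is
$$p_{jt}\ge\delta>0\qquad\forall j,t. \tag{A}$$
Note that it implies $n\le1/\delta$.

Let $D_j$ be the total number of requests for $j$ and $\bar D_j=\mathbb E D_j$. For a set $S$ of products we write $x(S)=\sum_{j\in S}x_j$. For a vector $\mu$ indexed by resources we write $\mu(j)=\sum_{i\in j}\mu_i$. Also, $y^\pm=\max\{\pm y,0\}$.

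We need the following case of the mean central limit theorem (Goldstein [7]). Let $X$ be a constant plus a sum of independent mean-zero terms, each at most one in absolute value. Let $Y$ be normal with the same mean and variance. Then
$$\int_{-\infty}^{\infty}\big|\mathbb P(X>y)-\mathbb P(Y>y)\big|\,dy\le1. \tag{1}$$

### 2.2 Dynamic program and known bounds

Let $A_j$ be the incidence vector of product $j$. The optimal expected revenue is $V^{DP}=V_1(r)$, where $V_{\tau+1}=0$ and
$$V_t(q)=V_{t+1}(q)+\sum_{j:\,A_j\le q}p_{jt}\big[f_j+V_{t+1}(q-A_j)-V_{t+1}(q)\big]^+ .$$
The piecewise-linear bound $V^{PL}$ is the least value of $V_1(r)$ over functions of the form $V_t(q)=\sum_i v_{it}(q_i)$ that satisfy these equations with $\ge$ in place of equality.

A set of *multipliers* is a family $\lambda_{ijt}\ge0$ with $\sum_{i\in j}\lambda_{ijt}=f_j$. Let $\vartheta_i^\lambda$ be the optimal expected revenue of resource $i$ on its own, when selling $j\ni i$ in period $t$ pays $\lambda_{ijt}$. Propositions 1 and 2 of [9] give
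$$V^{DP}\le V^{PL}=\min_\lambda\sum_i\vartheta_i^\lambda . \tag{2}$$
Let $V^{TI}$ be the same minimum over time-independent multipliers $\lambda_{ij}$.

The deterministic bound is $V^{DLP}=\max\{f\cdot x\mid x(\mathcal J_i)\le r_i\ \forall i,\ 0\le x\le\bar D\}$. The hindsight bound $V^{PH}$ is the expected value of this program with $D$ in place of $\bar D$.

### 2.3 A static linear program

Consider
$$(SL)\qquad V^{SL}=\max_{x\ge0}\Big\{f\cdot x\ \Big|\ x(S)\le\mathbb E\min\{r_i,D(S)\}\quad\forall i,\ S\subseteq\mathcal J_i\Big\}.$$
This program has $n$ variables and depends on demand only through the totals $D$. Its right-hand sides are submodular in $S$, so its constraints can be separated in polynomial time. For time-independent multipliers, define
$$G_i^\lambda(y)=r_iy+\sum_{j\ni i}D_j(\lambda_{ij}-y)^+ .$$

**Lemma 1.** *We have $V^{SL}=\min_\lambda\sum_i\mathbb E\min_{y\ge0}G_i^\lambda(y)$, where $\lambda$ ranges over time-independent multipliers. The minimum is attained in a finite set that depends only on the network and the fares. Moreover, $\max\{V^{TI},V^{PH}\}\le V^{SL}\le V^{DLP}$.*

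*Proof.* Appendix. □

## 3 Equivalence up to a constant of the piecewise-linear bound and the static program

**Proposition 1.** *There is a constant $C(\delta)$ such that every instance satisfying (A) has*
$$V^{SL}-C(\delta)\,m\bar f\ \le\ V^{PL}\ \le\ V^{TI}\ \le\ V^{SL}.$$

Thus, under (A), making the multipliers independent of time costs at most $C(\delta)m\bar f$. Reordering the periods changes $V^{PL}$ by at most the same amount.

Only the first inequality needs proof. Throughout this section and the proof of Lemma 4, the constants in $O(\cdot)$ depend on $\delta$ alone. Since $V^{SL}\le\tau\bar f$, we may assume $\delta\tau\ge16$.

### 3.1 Intuition behind Proposition 1

Time-dependent multipliers can exploit any disagreement between two resources about *when* a product is sold. We therefore seek single-resource policies that agree in expectation in every period.

**Lemma 2.** *Suppose each resource $i$ follows a randomized nonanticipating policy that ignores capacity and makes $N_i$ sales in total. Suppose the probability $y_{jt}$ of selling $j$ in period $t$ is the same for all $i\in j$. Then*
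$$V^{PL}\ge\sum_{j,t}f_jy_{jt}-\bar f\sum_i\mathbb E(N_i-r_i)^+ .$$

*Proof.* Stop the policy of resource $i$ when its capacity runs out. This removes $(N_i-r_i)^+$ sales, so for all multipliers
$$\vartheta_i^\lambda\ge\sum_t\sum_{j\ni i}\lambda_{ijt}y_{jt}-\bar f\,\mathbb E(N_i-r_i)^+.$$
Sum over $i$ and use (2). □

The difficulty is that each resource must offset its own demand fluctuation, which is of order $\sqrt\tau$. It must do so with bounded waste, on a timetable shared with resources that face other fluctuations. We give each product a default decision and a timetable of expected exceptions, shaped like a Gaussian tail. That shape is preserved, up to constant factors, when we add over products or change the variance. This is why one timetable can serve all the resources.

### 3.2 A common timetable

Let $x$ be optimal for $(SL)$, and let $\mathcal A=\{j\mid x_j>\bar D_j/2\}$. The default is to accept the products in $\mathcal A$ and reject the others. An *exception* is a request on which the default is reversed. The target number of exceptions is
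$$e_j=\bar D_j-x_j\quad(j\in\mathcal A),\qquad e_j=x_j\quad(j\notin\mathcal A).$$
We have $0\le e_j\le\bar D_j/2$.

Let $K\ge0$ be the largest integer with $2^{K+1}\le\delta\tau/8$, so that $2^K>\delta\tau/32$. For $k=0,\dots,K$, *block $k$* consists of the $2^k$ periods $t$ with $2^k<\tau-t+1\le2^{k+1}$. The first $\tau-2^{K+1}$ periods form the opening block $o$. The blocks occur in the order $o,K,\dots,0$, and the last period belongs to none of them.

With $\mathcal N$ a standard normal variable, let $\Psi(y)=\mathbb E(\sqrt\tau\mathcal N-y)^+$. This is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Define
$$h(v)=\mathbb P\big(\sqrt\tau\mathcal N>\Psi^{-1}(v)\big),\qquad h(0)=0,$$
so that $\Psi'=-h(\Psi)$. The derivative $h'(v)$ is the hazard rate of $\sqrt\tau\mathcal N$ at $\Psi^{-1}(v)$. The normal hazard rate is increasing, so $h$ is increasing and concave.

Put $\eta=\delta/(4(n+1))$. For $0<v\le\eta2^K$ and $s\ge0$, let
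$$Q_v(s)=\Psi\big(\Psi^{-1}(v)+\eta s\big),$$
and let $Q_0\equiv0$. Then
$$Q_v(0)=v,\qquad Q_v'=-\eta h(Q_v),\qquad Q_v(2^{K+1})=O(1). \tag{3}$$
For the last claim, $\Psi(y)\ge-y$ gives $\Psi^{-1}(v)\ge-v$. Hence $Q_v(2^{K+1})\le\Psi(\eta2^K)\le\tau/(4\eta2^K)$, where we used
$$(z-y)^+\le z^2/(4y)\qquad(y>0). \tag{4}$$

Set $v_j=\min\{e_j,\eta2^K\}$. The timetable of product $j$ is
$$\Pi_{jk}=Q_{v_j}(2^k)-Q_{v_j}(2^{k+1})\quad(0\le k\le K),\qquad \Pi_{jo}=e_j-\sum_{k=0}^K\Pi_{jk}.$$
By (3),
$$0\le\Pi_{jk}\le\eta2^k,\qquad\sum_{k=0}^K\Pi_{jk}=v_j-O(1),\qquad0\le\Pi_{jo}\le e_j. \tag{5}$$

Let $D_{jk}$ be the number of requests for $j$ in block $k$, and let $\bar D_{jk}$ be its mean. We have $\bar D_{jk}\ge\delta2^k$ for $0\le k\le K$. Also $\bar D_{jo}\ge\bar D_j-\delta\tau/8\ge\frac78\bar D_j$, so $\Pi_{jo}\le\frac34\bar D_{jo}$.

The next lemma carries out a planned number of exceptions almost exactly. Its essential feature is that their expected timing depends only on the mean of the plan.

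**Lemma 3.** *Fix $j$. For $k\in\{o,K,\dots,0\}$, let $u_{jk}\in[0,\frac34\bar D_{jk}]$ be a function of the requests before block $k$, with mean $\Pi_{jk}$. There is a randomized nonanticipating rule for making exceptions on $j$ such that*

*(i) the probability of an exception in each period is the same for all such families $u_{jk}$;*

*(ii) the number of exceptions differs from $\sum_ku_{jk}$ by $O(1)$ in expected absolute value.*

*Proof.* Draw $\omega$ uniformly from $[0,1)$, and replace each chronological partial sum $c$ of the $u_{jk}$ by $\lfloor c+\omega\rfloor$. The resulting increments $\hat u_{jk}$ are integers with mean $\Pi_{jk}$, lying between $0$ and $n_{jk}=\lceil\frac34\bar D_{jk}\rceil$. Their sum is within one of $\sum_ku_{jk}$.

At the start of block $k$, choose a uniformly random subset of $\{1,\dots,n_{jk}\}$ of size $\hat u_{jk}$. The $q$th request for $j$ in the block is an exception if and only if $q$ is in the subset. The subset is independent of the requests in the block, and it contains each $q\le n_{jk}$ with probability $\Pi_{jk}/n_{jk}$. This proves (i).

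At most $(n_{jk}-D_{jk})^+$ of the chosen exceptions fail to occur. By the Chernoff bound,
$$\mathbb E(n_{jk}-D_{jk})^+\le n_{jk}\,\mathbb P\big(D_{jk}<\tfrac34\bar D_{jk}\big)\le(\bar D_{jk}+1)\exp(-\bar D_{jk}/32).$$
These terms sum to $O(1)$ over the blocks, which proves (ii). □

### 3.3 Offsetting a fluctuation on the timetable

The following is the key step. It says that the timetable can absorb the positive part of a fluctuation whenever the total budget is sufficient on average.

**Lemma 4.** *Let $X$ be a constant plus $\sum_t\xi_t$, where $\xi_t$ is a mean-zero function of the request in period $t$ and $|\xi_t|\le1$. Suppose $\operatorname{Var}X=\sigma^2\tau$ with $\sigma^2\ge\delta/2$. Let $Q$ be a sum of at most $n+1$ functions $Q_v$ with $0\le v\le\eta2^K$, and put $d=Q(0)$. Suppose $\mathbb EX^+\le d+c$, where $c\ge0$.*

*Then there are random variables $u_0,\dots,u_K$, with $u_k$ a function of the requests before block $k$, such that*
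$$0\le u_k\le\tfrac34\delta2^k,\qquad \mathbb Eu_k=Q(2^k)-Q(2^{k+1}),$$
$$\mathbb E\Big|\sum_{k=0}^Ku_k-X^+-(d-\mathbb EX^+)\Big|=O(1+c).$$

*Proof.* Appendix. □

### 3.4 Proof of Proposition 1

Fix a resource $i$. To account for unused capacity, introduce a fictitious index $0$ with $e_0=r_i-x(\mathcal J_i)\ge0$. Define $v_0$, $\Pi_{0k}$ and $\Pi_{0o}$ as for a product, so that (5) holds for them too. Let
$$J^-=\mathcal J_i\cap\mathcal A,\qquad J^+=(\mathcal J_i\setminus\mathcal A)\cup\{0\},\qquad N=D(J^-).$$
So $N$ is the number of sales under the default decisions. The definition of $e_0$ and the constraint of $(SL)$ for $S=J^-$ give, respectively,
$$r_i-\mathbb EN=e(J^+)-e(J^-),\qquad\mathbb E(N-r_i)^+\le e(J^-). \tag{6}$$

Put $d^\pm=v(J^\pm)$ and $X=d^+-d^-+\mathbb EN-N$. We claim that
$$\mathbb EX^+-d^+=\mathbb EX^--d^-\le O(1). \tag{7}$$
The equality holds because $\mathbb EX=d^+-d^-$. For the inequality, at least one of the following cases applies.

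- If $v_j=e_j$ for all $j\in J^+\cup J^-$, then $X=r_i-N$, and (6) gives $\mathbb EX^-\le d^-$.
- If $d^+\ge\eta2^K$, then $X^-\le d^-+(N-\mathbb EN-\eta2^K)^+$. The last term has mean $O(1)$ by (4).
- If $d^-\ge\eta2^K$, then $X^+\le d^++(\mathbb EN-N-\eta2^K)^+$, and (4) applies again.

Let $\Pi_k^\pm=\sum_{j\in J^\pm}\Pi_{jk}$. We next find $u_k^\pm\in[0,\frac34\delta2^k]$, determined before block $k$ and with means $\Pi_k^\pm$, such that
$$\mathbb E\Big|\sum_{k=0}^K(u_k^+-u_k^-)-X\Big|=O(1). \tag{8}$$
If $J^-$ is empty or contains every product, then $N$ is constant, and $u_k^\pm=\Pi_k^\pm$ works by (5). Otherwise each request lies in $J^-$ with probability in $[\delta,1-\delta]$, so $\operatorname{Var}X\ge\delta\tau/2$. Apply Lemma 4 to $X$ with $Q=\sum_{j\in J^+}Q_{v_j}$, and to $-X$ with $Q=\sum_{j\in J^-}Q_{v_j}$. By (7), the hypotheses hold with $c=O(1)$, and the two constants $d^\pm-\mathbb EX^\pm$ cancel on subtraction. This gives (8).

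Now set $u_{jo}=\Pi_{jo}$ and $u_{jk}=u_k^\pm\Pi_{jk}/\Pi_k^\pm$ for $j\in J^\pm$, reading $0/0$ as $0$. Resource $i$ applies the rule of Lemma 3 to each of its products. The amounts assigned to the fictitious index are nonnegative, so including them can only overstate the sales. By Lemma 3(ii), (5) and (6),
$$\begin{aligned}N_i&\le N+\big(e(J^+)-d^+\big)-\big(e(J^-)-d^-\big)+\sum_{k=0}^K(u_k^+-u_k^-)+R\\&=r_i-X+\sum_{k=0}^K(u_k^+-u_k^-)+R,\end{aligned}$$
where $\mathbb E|R|=O(1)$. Hence $\mathbb E(N_i-r_i)^+=O(1)$ by (8).

Carry this out for every resource. The default and the timetable of a product do not depend on the resource. By Lemma 3(i), neither do its sales probabilities $y_{jt}$. By Lemma 3(ii), $\sum_ty_{jt}=x_j+O(1)$. Lemma 2 now gives $V^{PL}\ge f\cdot x-O(m\bar f)$. The other inequalities follow from (2) and Lemma 1. □

## 4 Stationary demand: the error of the bound

In this section $p_{jt}=p_j>0$. Fix the network, the fares, $p$, and a strictly positive vector $\rho$ of capacities per period. Constants may now depend on all of these. Define
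$$g(\mu)=\rho\cdot\mu+\sum_jp_j\big(f_j-\mu(j)\big)^+,\qquad G(\mu)=r\cdot\mu+\sum_jD_j\big(f_j-\mu(j)\big)^+ .$$
Let $\varphi=\min_{\mu\ge0}g(\mu)$, and let $M$ be the set of minimizers. This is the polytope of optimal bid prices. The summands of $g$ are convex and their sum is constant on $M$, so each is affine on $M$. In particular, no margin $f_j-\mu(j)$ changes sign on $M$.

### 4.1 Boxes of bid prices

A *box* is a set $[a,b]=\prod_i[a_i,b_i]$ with $a\le b$. Sides of length zero are allowed. For compact $B\subseteq M$, let
$$W(B)=\mathbb E\min_{\mu\in B}G(\mu).$$
This is the bound obtained by choosing bid prices from $B$ after seeing demand. The deterministic bound, the piecewise-linear bound and the optimal revenue correspond to the best point, the best box and the whole polytope.

**Proposition 2.** *Under stationary demand there are $\epsilon>0$ and $C$ such that, whenever $\|r/\tau-\rho\|_\infty\le\epsilon$,*

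*(i) $V^{DLP}=\min_{\mu\in M}W(\{\mu\})$;*

*(ii) $\big|V^{PL}-\min_{[a,b]\subseteq M}W([a,b])\big|\le C$;*

*(iii) $|V^{DP}-W(M)|\le C$.*

*Proof.* Appendix. □

Part (ii) is the new statement. Part (i) is linear programming sensitivity analysis. Part (iii) rests on the theorem of Vera and Banerjee [15] that, for a fixed network with finitely many products and independent, identically distributed requests, $V^{PH}-V^{DP}$ is bounded uniformly in $\tau$ and $r$.

### 4.2 The square-root term

Let $S^*=\{j\mid f_j\ge\mu(j)\ \forall\mu\in M\}$. Let $\zeta^t=A_j$ if the request in period $t$ is for a product $j\in S^*$, and let $\zeta^t=0$ otherwise. Write $\Sigma$ for the covariance matrix of $\zeta^t$, put $\sigma_i=\sqrt{\Sigma_{ii}}$, and let $Z$ be a centered normal vector with covariance $\Sigma$. The *Gaussian width* of a set $B$ is $\mathbb E\max_{\mu\in B}\mu\cdot Z$. Define
$$\kappa^{DP}=\mathbb E\max_{\mu\in M}\mu\cdot Z,\qquad\kappa^{PL}=\frac1{\sqrt{2\pi}}\max\Big\{\sum_i\sigma_i(b_i-a_i)\ \Big|\ a,b\in M,\ a\le b\Big\}.$$
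The second quantity is the value of a linear program in $2m$ variables.

**Proposition 3.** *Under stationary demand with $r=\tau\rho+O(1)$,*
$$V^{DLP}=\tau\varphi+O(1),\qquad V^{PL}=\tau\varphi-\kappa^{PL}\sqrt\tau+O(1),\qquad V^{DP}=\tau\varphi-\kappa^{DP}\sqrt\tau+o(\sqrt\tau).$$
*The constant $\kappa^{PL}$ is the largest Gaussian width of a box in $M$. Furthermore:*

*(i) If $M$ contains no segment parallel to a coordinate axis, then $V^{DLP}-V^{PL}=O(1)$.*

*(ii) If $M$ is a box, then $V^{PL}-V^{DP}=O(1)$.*

*(iii) If $M$ is not a box and $\Sigma$ is nonsingular, then $V^{PL}-V^{DP}=\Theta(\sqrt\tau)$.*

*Proof.* We first show that $a,b\in M$ and $a\le b$ imply $[a,b]\subseteq M$. On the box, $\mu(j)$ lies between $a(j)$ and $b(j)$. So no margin changes sign there, and $g$ is affine on the box. It attains its minimum $\varphi$ at the center $(a+b)/2$, and is therefore constant.

Let $T=\sum_t(\zeta^t-\mathbb E\zeta^t)$. For $\mu\in M$,
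$$G(\mu)=\tau\varphi+\sum_{j\in S^*}(D_j-\tau p_j)f_j-\mu\cdot T+O(1).$$
Hence $W(B)=\tau\varphi-\mathbb E\max_{\mu\in B}\mu\cdot T+O(1)$, uniformly in $B$.

For a box, the expectation equals $\sum_i(b_i-a_i)\mathbb ET_i^+$, and $\mathbb ET_i^+=\sigma_i\sqrt{\tau/(2\pi)}+O(1)$ by (1). Likewise, the Gaussian width of the box is $\sum_i(b_i-a_i)\sigma_i/\sqrt{2\pi}$. For $B=M$, the expectation is $\kappa^{DP}\sqrt\tau+o(\sqrt\tau)$, by the central limit theorem and the bounded second moments of $T/\sqrt\tau$. Proposition 2 now gives the three expansions, together with (i) and (ii).

For (iii), let $B$ be a box in $M$ of largest width. Some point of $M$ is strictly separated from $B$, so $\max_{\mu\in M}\mu\cdot z>\max_{\mu\in B}\mu\cdot z$ on a nonempty open set of vectors $z$. Since $Z$ has full support, $\kappa^{DP}>\kappa^{PL}$. □

### 4.3 Networks on which the error stays bounded

Say that the network *splits* if any two products with positive fares use either the same set of resources or disjoint sets.

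**Proposition 4.** *Fix a network, fares and stationary probabilities $p_j>0$. If the network splits, then $V^{PL}=V^{DP}$ for all $\tau$ and $r$. Otherwise there is $\rho>0$ such that, for $r=\tau\rho+O(1)$,*
$$V^{DLP}-V^{PL}=O(1)\qquad\text{and}\qquad V^{PL}-V^{DP}=\Theta(\sqrt\tau).$$

*Proof.* Suppose the network splits. In each resource set of a positive-fare product, choose a resource of least capacity and give it the entire fare of every product on that set. The optimal single-resource policies can be run together, rejecting zero fares. So (2) holds with equality.

Otherwise there are products $j,l$ with positive fares and resources $i,k\in j$ with $i\in l$ and $k\notin l$. Choose $c\in(0,\min\{f_j,f_l\})$ such that neither $c$ nor $f_j-c$ is a fare. Let $\mu^c$ have $\mu_i^c=c$, $\mu_k^c=f_j-c$, and all other entries zero.

For each product $j'$, let $x_{j'}$ equal $p_{j'}$, $p_{j'}/2$ or $0$ according as its margin at $\mu^c$ is positive, zero or negative. Set $\rho_{i'}=x(\mathcal J_{i'})$ for $i'\in\{i,k\}$, and $\rho_{i'}=x(\mathcal J_{i'})+1$ for the other resources. Then $\rho>0$, and
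$$g(\mu)-f\cdot x=\sum_{i'\ne i,k}\mu_{i'}+\sum_{j'}\Big[p_{j'}\big(f_{j'}-\mu(j')\big)^+-x_{j'}\big(f_{j'}-\mu(j')\big)\Big].$$
Every term is nonnegative for $\mu\ge0$, and all vanish at $\mu^c$. They still vanish when $c$ is slightly perturbed, because a product with zero margin uses both or neither of $i$ and $k$. Conversely, their vanishing forces $\mu_{i'}=0$ for $i'\ne i,k$, and $\mu_i+\mu_k=f_j$.

So $M$ is a segment of positive length, along which $\mu_i$ rises as $\mu_k$ falls. Hence $\kappa^{PL}=0$. Since $x_l=p_l$, the vanishing of the term for $l$ shows that $l\in S^*$. Therefore $\zeta_i^t-\zeta_k^t$ equals $1$ on a request for $l$ and $0$ on a request for $j$. It follows that $Z_i-Z_k$ has positive variance, and $\kappa^{DP}>0$. Now apply Proposition 3. □

## 5 Examples

Take two flight legs. Each has a local product with fare $2$ and request probability $1/4$. A connecting product uses both legs and has fare $1$ and probability $1/2$. Table 1 evaluates Proposition 3 at three capacity vectors.

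| $\rho$ | $M$ | $\sqrt{2\pi}\,\kappa^{PL}$ | $\sqrt{2\pi}\,\kappa^{DP}$ | share removed |
|---|---|---|---|---|
| $(1/2,1/2)$ | $\mu\ge0,\ \mu_1+\mu_2=1$ | $0$ | $1/\sqrt2$ | $0$ |
| $(3/4,3/4)$ | $\mu\ge0,\ \mu_1+\mu_2\le1$ | $\sqrt3/4$ | $(\sqrt3+\sqrt2)/4$ | $0.55$ |
| $(1/4,1)$ | $[1,2]\times\{0\}$ | $\sqrt3/4$ | $\sqrt3/4$ | $1$ |

Table 1: The last column is the limit of $(V^{DLP}-V^{PL})/(V^{DLP}-V^{DP})$, the share of the deterministic bound's error that the piecewise-linear bound removes.

In the first row, revenue is lost because the two local demands differ, which strands seats on one leg. Each leg on its own can offset its local demand with connecting passengers, so the relaxation sees only a bounded loss. In the third row the loss comes from a single leg, and the relaxation captures all of it.

Assumption (A) cannot be dropped from Proposition 1. Take one resource with capacity $\tau/2$. Each period in the first half of the horizon brings a request with fare $1$. Each later period brings fare $2$ or fare $0$ with equal probability. Let $H$ be the number of requests with fare $2$. Then $V^{SL}=\tau/2+\mathbb EH$. Reserving $y$ units for the second half earns $\tau/2+\mathbb EH-\mathbb E|H-y|$. Since $V^{PL}=V^{DP}$ for one resource, $V^{SL}-V^{PL}=\Theta(\sqrt\tau)$.

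## 6 Conclusions

With request probabilities bounded below, the piecewise-linear bound is determined up to a constant by the total demand that each resource sees on its own. Under stationary demand, its square-root term accounts only for changes in the optimal bid prices that the resources can make independently of one another.

We have not optimized $C(\delta)$, and it may be large at practical problem sizes. Our results concern the value of the bound and do not compare the policies derived from different multipliers. It remains open whether decompositions into larger subnetworks obey a similar formula, with boxes replaced by products of higher-dimensional sets.

## References

[1] Adelman, D. 2007. Dynamic bid prices in revenue management. *Operations Research* **55**.

[2] Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9**.

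[3] Brown, D. B., J. Zhang. 2023. On the strength of relaxations of weakly coupled stochastic dynamic programs. *Operations Research* **71**.

[4] Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66**.

[5] Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*. Gordon and Breach.

[6] Farias, V. F., B. Van Roy. 2007. An approximate dynamic programming approach to network revenue management. Technical report.

[7] Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* **38**.

[8] Huang, Z., X. Shu. 2021. Online stochastic matching, Poisson arrivals, and the natural linear program. *Proceedings of STOC*.

[9] Kunnumkal, S., K. Talluri. 2012. Equivalence of piecewise-linear approximation and Lagrangian relaxation for network revenue management. Barcelona GSE Working Paper 608. Published as: On a piecewise-linear approximation for network revenue management, *Mathematics of Operations Research* **41** (2016). We cite the numbering of the working paper.

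[10] Kunnumkal, S., K. Talluri. 2016. A note on relaxations of the choice network revenue management dynamic program. *Operations Research* **64**.

[11] Talluri, K. 2008. On bounds for network revenue management. Working Paper 1066, Universitat Pompeu Fabra.

[12] Talluri, K., G. van Ryzin. 1999. A randomized linear programming method for computing network bid prices. *Transportation Science* **33**.

[13] Topaloglu, H. 2009. Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management. *Operations Research* **57**.

[14] Torrico, A., S. Ahmed, A. Toriello. 2018. A polyhedral approach to online bipartite matching. *Mathematical Programming* **172**.

[15] Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* **67**.

[16] Vossen, T. W. M., D. Zhang. 2015. Reductions of approximate linear programs for network revenue management. *Operations Research* **63**.

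[17] Zhong, Y., Z. Zheng, M. C. Chou, C.-P. Teo. 2018. Resource pooling and allocation policies to deliver differentiated service. *Management Science* **64**.

## Appendix

### Proof of Lemma 1

The function $S\mapsto\mathbb E\min\{r_i,D(S)\}$ is nondecreasing, submodular and zero on the empty set. So the constraints of resource $i$ define a polymatroid $P_i$. By Edmonds' greedy theorem [5], for $\lambda\ge0$,
$$\max_{x\in P_i}\sum_{j\ni i}\lambda_{ij}x_j=\int_0^\infty\mathbb E\min\big\{r_i,\ D(\{j\ni i\mid\lambda_{ij}>y\})\big\}\,dy. \tag{9}$$
The right side is the expected reward from accepting the best $r_i$ requests in hindsight. It is therefore at least $\vartheta_i^\lambda$, and by linear programming duality it equals $\mathbb E\min_{y\ge0}G_i^\lambda(y)$.

Rewrite $(SL)$ with a copy $x^i\in P_i$ for each resource, free variables $x_j$, and constraints $x_j\le x_j^i$ for $i\in j$. The value is unchanged, because $f\ge0$ and each $P_i$ is closed downward in the nonnegative orthant. Dualize the new constraints with multipliers $\lambda_{ij}\ge0$. The free variables force $\sum_{i\in j}\lambda_{ij}=f_j$. This gives the formula for $V^{SL}$, and also $V^{TI}\le V^{SL}$.

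Expression (9) is linear in $\lambda$ on each region where the order of the multipliers of resource $i$ is fixed. The minimum is thus attained at a vertex of one of finitely many polytopes, which depend only on the network and the fares.

Finally, the mean of an optimal hindsight solution is feasible for $(SL)$, and the constraints of $(SL)$ imply those of the deterministic program. □

### Proof of Lemma 4

If $d=0$, take $u_k=0$. Then the error is $\mathbb E|X^+-\mathbb EX^+|\le2c$. Assume $d>0$, and write $\Pi_k=Q(2^k)-Q(2^{k+1})$. By (3), $0\le\Pi_k\le\delta2^k/4$ and $\sum_k\Pi_k=d-O(1)$.

*Step 1: thresholds.* Let $Y$ be normal with the mean and variance of $X$, and put
$$F(y)=\mathbb E(Y-y)^+=\sigma\Psi\big((y-\mathbb EX)/\sigma\big).$$
Then $F'=-h(F/\sigma)$. Define $z(s)$ by $F(z(s))=Q(s)$. Differentiating and using (3),
$$z'(s)=\eta\,\frac{\sum_vh(Q_v(s))}{h(Q(s)/\sigma)},$$
where the sum is over the terms of $Q$. Since $h$ is increasing and concave with $h(0)=0$, and $\sigma\le1$,
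$$h(Q)\le\sum_vh(Q_v)\le(n+1)h(Q),\qquad h(Q)\le h(Q/\sigma)\le h(Q)/\sigma .$$
Thus $\eta\sigma\le z'\le\eta(n+1)=\delta/4$.

Let $\theta(s)=\max\{z(s),\eta\sigma s\}$. Then $\theta\ge z$, and $\eta\sigma\le\theta'\le z'$ almost everywhere. Consequently
$$-\frac{d}{ds}F(\theta(s))=h\big(F(\theta)/\sigma\big)\theta'\le h\big(F(z)/\sigma\big)z'=-Q'(s).$$
With $\theta_k=\theta(2^k)$ and $\gamma_k=\theta_{k+1}-\theta_k$, we obtain
$$\eta\sigma2^k\le\gamma_k\le\delta2^k/4,\qquad F(\theta_k)-F(\theta_{k+1})\le\Pi_k. \tag{10}$$

We also need the two ends. We have $F(\theta(0))=\min\{d,F(0)\}$, and $F(0)\le d+c+1$ by (1). Further, $0\le\theta_0\le\theta(0)+\delta/4$ and $F$ is $1$-Lipschitz. Therefore
$$F(0)-F(\theta_0)\le c+2,\qquad F(\theta_{K+1})\le Q(2^{K+1})=O(1). \tag{11}$$

*Step 2: splitting $X^+$ among the blocks.* For $k=0,\dots,K+1$, let $\mathcal F_k$ be generated by all requests except the last $2^{k+1}$. For $k\le K$, these are exactly the requests before block $k$. Define
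$$U_k=\mathbb E\big[(X-\theta_k)^+\mid\mathcal F_k\big],\qquad w_k=U_k-U_{k+1}\quad(k\le K).$$
Then $w_k$ is $\mathcal F_k$-measurable and $\sum_kw_k=U_0-U_{K+1}$.

Only two requests are missing from $\mathcal F_0$, so $|U_0-(X-\theta_0)^+|\le4$. By (1) and (11), the nonnegative variables $X^+-(X-\theta_0)^+$ and $U_{K+1}$ have means $O(1+c)$. Hence
$$\mathbb E\Big|\sum_{k=0}^Kw_k-X^+\Big|=O(1+c). \tag{12}$$
Let $\alpha_k=\int_{\theta_k}^{\theta_{k+1}}|\mathbb P(X>y)-\mathbb P(Y>y)|\,dy$. Then $\sum_k\alpha_k\le1$ by (1), and (10) gives
$$0\le\mathbb Ew_k=\int_{\theta_k}^{\theta_{k+1}}\mathbb P(X>y)\,dy\le\Pi_k+\alpha_k. \tag{13}$$

*Step 3: the range of $w_k$.* Write $X=X'+\xi+X''$. Here $X'$ is $\mathcal F_{k+1}$-measurable, $X''$ is the sum of the last $2^{k+1}$ terms, and $\xi$ is the sum of the $2^{k+1}$ terms before those. The function $H(y)=\mathbb E(y+X'')^+$ is nondecreasing and $1$-Lipschitz. Let $\xi'$ be an independent copy of $\xi$, and let $\mathbb E'$ average over it. Then
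$$w_k=\mathbb E'\big[H(X'+\xi-\theta_k)-H(X'+\xi'-\theta_{k+1})\big].$$
The bracket lies between $0$ and $\gamma_k+\xi-\xi'$. Its distance from $[0,2\gamma_k]$ is therefore at most $(|\xi-\xi'|-\gamma_k)^+$, which is at most $(\xi-\xi')^4/\gamma_k^3$. Distance from an interval is convex, and $\mathbb E(\xi-\xi')^4=O(4^k)$. So (10) yields
$$\mathbb E\operatorname{dist}\big(w_k,[0,2\gamma_k]\big)=O(2^{-k}). \tag{14}$$

*Step 4: exact means and ranges.* Put $\tilde u_k=w_k-\mathbb Ew_k+\Pi_k$ and $I_k=[0,\frac34\delta2^k]$. The mean of $\tilde u_k$ is $\Pi_k\in I_k$. By (13), the shift $\Pi_k-\mathbb Ew_k$ lies in $[-\alpha_k,\Pi_k]$. Also $2\gamma_k+\Pi_k\le\frac34\delta2^k$. With (14), this shows that
$$\beta_k:=\mathbb E\operatorname{dist}(\tilde u_k,I_k)\le\alpha_k+O(2^{-k}).$$

Project $\tilde u_k$ onto $I_k$, which changes its mean by at most $\beta_k$. Then restore the mean $\Pi_k$ by taking a convex combination, with deterministic weights, with the appropriate endpoint of $I_k$. Call the result $u_k$. The second change has a constant sign, so $\mathbb E|u_k-\tilde u_k|\le2\beta_k$.

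The variables $u_k$ have the required measurability, ranges and means. The last assertion of the lemma follows from (12), together with $\sum_k\Pi_k=d-O(1)$ and $\sum_k\beta_k=O(1)$. □

### Proof of Proposition 2

In (ii) and (iii), bounded values of $\tau$ are absorbed into $C$.

We begin with a stability fact. For $\rho',p'\ge0$, the function $\rho'\cdot\mu+\sum_jp_j'(f_j-\mu(j))^+$ attains its minimum over $\mu\ge0$ at a vertex of the subdivision of the orthant by the hyperplanes $\mu(j)=f_j$. There are finitely many vertices. At $(\rho',p')=(\rho,p)$, those outside $M$ are worse than those in $M$ by a positive amount. So for all $(\rho',p')$ close enough to $(\rho,p)$, the minimum is attained in $M$.

*Parts (i) and (iii).* By duality, $V^{DLP}=\min_{\mu\ge0}\mathbb EG(\mu)$ and $V^{PH}=\mathbb E\min_{\mu\ge0}G(\mu)$. Stability at $(r/\tau,p)$ gives (i). By Chebyshev's inequality, $\|D/\tau-p\|_\infty\le\epsilon$ except with probability $O(1/\tau)$. Also, $G$ is nonnegative, and it is $O(\tau)$ on $M$. Stability at $(r/\tau,D/\tau)$ therefore gives $V^{PH}=W(M)+O(1)$, and (iii) follows from [15].

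For (ii), Proposition 1 allows us to replace $V^{PL}$ by $V^{SL}$.

*Upper bound in (ii).* Let $[a,b]\subseteq M$. No margin changes sign on $M$, so each product has $f_j\ge b(j)$ or $f_j\le a(j)$. In the first case, split $f_j$ so that $\lambda_{ij}\ge b_i$ for all $i\in j$. In the second, split it so that $0\le\lambda_{ij}\le a_i$ for all $i\in j$. In both cases,
$$\big(f_j-\mu(j)\big)^+=\sum_{i\in j}(\lambda_{ij}-\mu_i)^+ \tag{15}$$
throughout the box. Thus $G(\mu)=\sum_iG_i^\lambda(\mu_i)$ there, and Lemma 1 gives $V^{SL}\le W([a,b])$.

*Lower bound in (ii).* For $\lambda$ in the finite set of Lemma 1, let
$$g_i^\lambda(y)=\rho_iy+\sum_{j\ni i}p_j(\lambda_{ij}-y)^+,\qquad\varphi^\lambda=\sum_i\min_{y\ge0}g_i^\lambda(y).$$
The left side of (15) never exceeds the right side. So $g(\mu)\le\sum_ig_i^\lambda(\mu_i)$, and $\varphi^\lambda\ge\varphi$.

Take $\lambda$ attaining the minimum in Lemma 1. The minimizations over $y$ may be restricted to $[0,\bar f]$, so
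$$\varphi^\lambda-O(\epsilon+\tau^{-1/2})\le V^{SL}/\tau\le V^{DLP}/\tau\le\varphi+O(\epsilon),$$
with implied constants independent of $\epsilon$. Since $\varphi^\lambda$ takes finitely many values, it equals $\varphi$ when $\epsilon$ is small and $\tau$ is large.

Let $B_i$ be the compact interval of minimizers of $g_i^\lambda$ over $y\ge0$, and let $B=\prod_iB_i$. For $\mu\in B$,
$$\varphi\le g(\mu)\le\sum_ig_i^\lambda(\mu_i)=\varphi .$$
So $B\subseteq M$. As every $p_j$ is positive, (15) holds on $B$ for every $j$. Hence $W(B)=\sum_i\mathbb E\min_{y\in B_i}G_i^\lambda(y)$.

Finally, apply the stability fact to each of the finitely many functions $g_i^\lambda$, reducing $\epsilon$ if needed. It shows that $G_i^\lambda$ attains its minimum over $y\ge0$ in $B_i$, except with probability $O(1/\tau)$. On the exceptional event the two minima differ by $O(\tau)$. By Lemma 1, $V^{SL}\ge W(B)-O(1)$. □
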